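# Effective Precision of Competitive Threshold Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The known VC bound for competitive linear threshold models grows linearly with the number $Q$ of decimal places in the parameters. We ask how many of these places a diffusion can actually read. For $2\le S\le N$ cascades on networks with $N$ nodes, $M\ge N$ edges and a feedback vertex set of size $f$, we prove that the largest VC dimension of a node's final status is

$$\Theta\big(SM\cdot\min\{Q,\ \log N\cdot\log(f+2)\}\big),$$

provided that $Q\ge 2\log_{10}(M/N)$. With real parameters, this is $\Theta(SM\log^2N)$ on general networks and $\Theta(SM\log N)$ on acyclic ones. The lower bound uses a rival cascade as a clock. The upper bound uses short messages about the parameters, each of which halves the entropy of the diffusion. Together they determine the agnostic sample complexity up to a constant factor.

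## 1 Introduction

Threshold models describe how products and opinions spread through a network, alone or in competition [Kempe et al., 2003; Borodin et al., 2010]. A node adopts a cascade once the weighted influence of its neighbors is large enough, and it never changes its mind. A real weight can hold any amount of information, but a node reacts to its weights only once. In this paper, we determine how many digits per parameter can contribute to the difficulty of learning such a model.

**Motivation and related works.** Narasimhan et al. [2015] state a VC bound of $\tilde O(N+M)$ for one cascade, and He et al. [2016] treat random thresholds. For $S$ competing cascades, Wang and Tong [2022] assume $Q$ decimal places and obtain $\tilde O(SQ(N+M))$. They remark that the dependence on $Q$ can be removed for $S\le2$, and that this does not extend to larger $S$.

Results on neural networks leave a wide range of possibilities. Feed-forward threshold networks with $w$ weights have worst-case VC dimension $\Theta(w\log w)$ [Baum and Haussler, 1989; Maass, 1994]. Recurrence changes the problem [Koiran and Sontag, 1998], and a single threshold gate that is reused can already have quadratic VC dimension [Doron-Arad et al., 2026]. A diffusion lies between these cases. Each node fires once, but the order of firing depends on both the seeds and the parameters, so the usual node-by-node counting does not apply.

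We borrow three ideas. Storing labels in the digits of weights is standard [Bartlett et al., 2019]. Our way of sharing digits between nodes adapts a house-allocation example of Henze et al. [2013], and the matching upper bound of Asinowski et al. [2016] for that problem suggested our halving argument. Our geometric tool is the cutting [Chazelle, 1993], with the dependence on dimension found in [Fox et al., 2016; Braverman et al., 2019].

**Contribution.** We prove three things.

- **Model design.** Competing cascades can read $\Omega(\log^2N)$ digits per parameter, which exceeds what any feed-forward threshold network of the same size can do.
- **Theoretical analysis.** They can read no more, even with real parameters and as many as $N$ cascades. The bounds match simultaneously in the network size, the number of cascades, the precision and the feedback vertex number.
- **Role of competition.** On networks with $f=\lfloor\log_2N\rfloor$, two cascades have asymptotically larger capacity than one. Further cascades add capacity only in proportion to their number.

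Complete proofs appear in the supplementary materials.

## 2 Preliminaries

### 2.1 Competitive linear threshold model

We use the competitive linear threshold (CLT) model of Wang and Tong [2022]. Let $G=(V,E)$ be a directed graph without loops, with $N\ge2$ nodes and $M$ edges. For each cascade $s\in[S]$, node $v$ has a threshold $\theta_v^s\in[0,1]$ and edge $(u,v)$ has a weight $w_{u,v}^s\ge0$, where $\sum_u w_{u,v}^s\le1$.

A *status* is a vector in $\{0,1,\dots,S\}^V$, with $0$ meaning inactive. From an initial status $x$, whose active nodes are the *seeds*, the diffusion runs for $N$ steps. In each step, all inactive nodes $v$ act simultaneously.

- **Phase 1.** Let $\zeta_v^s$ be the total cascade-$s$ weight from the $s$-active in-neighbors of $v$. Cascade $s$ is a candidate if $\zeta_v^s\ge\theta_v^s$.
- **Phase 2.** If there are candidates, $v$ adopts the one with the largest $\zeta_v^s$. Ties go to the smallest index.

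Active nodes keep their status, so the process is stable after $N$ steps.

We write a model as $h=(h_v)_{v\in V}$, where $h_v\in[0,1]^{D_v}$ lists the thresholds and incoming weights of $v$. Thus $D_v\le NS$, and there are $D=\sum_vD_v=S(N+M)$ parameters.

**Definition 1.** The *record* $T_v$ is $(t,s)$ if $v$ adopts $s$ at step $t\ge1$. It is $\bot$ if $v$ is a seed or is never activated. The *trajectory* is $T(h,x)=(T_v)_{v\in V}$. The *influence function* $F_h$ maps $x$ to the final status.

**Definition 2.** A *feedback vertex set* is a set of nodes whose removal leaves no directed cycle. Let $\mathcal G(N,M,f)$ consist of the graphs with $N$ nodes, at most $M$ edges and a feedback vertex set of size at most $f$.

### 2.2 Learning settings

Fix $G$ and $Q\in\{1,2,\dots\}\cup\{\infty\}$. Let $\mathcal F$ be the class of influence functions of models whose parameters have at most $Q$ decimal places, where $Q=\infty$ allows all real values. As in [Wang and Tong, 2022], we study the binary classes

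$$\mathcal F_{v,s}=\{x\mapsto\mathbf 1[F(x)_v=s]:F\in\mathcal F\}.$$

A learner receives independent pairs $(x,y)$ of statuses from an unknown distribution and returns any predictor $\hat F$. Its error is

$$\operatorname{err}(\hat F)=\mathbb E\Big[\frac1N\sum_v\mathbf 1[\hat F(x)_v\ne y_v]\Big].$$

The *agnostic sample complexity* is the least number of pairs with which some learner guarantees $\operatorname{err}(\hat F)\le\min_{F\in\mathcal F}\operatorname{err}(F)+\epsilon$ with probability at least $1-\delta$. The data are *realizable* if $y=F(x)$ for some fixed $F\in\mathcal F$. An unknown graph is covered by taking $G$ complete, since weights may be zero.

## 3 Learnability analysis

Our upper bounds hold for all parameter values. We prove that they are tight in the following range.

**Assumption 1.** $N$ exceeds an absolute constant, and

$$N\le M\le N^2,\qquad 0\le f\le N,\qquad 2\le S\le N,\qquad 10^Q\ge(M/N)^2.$$

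Some condition like the last one is necessary, because normalization allows only $10^Q$ nonzero incoming weights per node and cascade. The condition holds for every $Q$ when $M\le3N$.

Define the *effective precision*

$$Q^*=\min\{Q,\ \log N\cdot\log(f+2)\}.$$

We first build networks that read $\Omega(Q^*)$ digits per parameter, and then show that no network reads more.

### 3.1 Networks that read digits

Suppose that a weight into a node is written in base $R$. If the other influence on the node rises by one leading unit per step, then its activation time reveals the leading digit. A race against a rival cascade turns that time into a lasting status.

The node is now used up. To read its second digit, the network must learn the first digit elsewhere and cancel it before the node fires. We therefore index nodes by the vertices of a hypercube and store each digit at both ends of an edge.

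**Digit tables.** Fix positive integers $L,b,d,g$ and let $R=2^b$. A *row* is a vector $k\in\{0,1\}^L$, and $k\oplus l$ denotes $k$ with coordinate $l$ flipped. A *table* is a family of digits $a_{k,l}\in\{0,\dots,R-1\}$ such that

$$a_{k,l}+a_{k\oplus l,l}=R-1\qquad\text{for all rows }k\text{ and all }l\in[L].\tag{1}$$

It holds $L2^{L-1}b$ free bits. The model stores one table for each $(s,i,j)\in\{2,\dots,S\}\times[d]\times[2^g]$.

**Gates.** Cascade $1$ is the *clock*, and the other cascades are *carriers*. Unless stated otherwise, weights are $0$ and thresholds are $1/2$.

The network contains a path $c_0\to c_1\to\cdots$ with clock weights $1/2$, and a path $c'_0\to c'_1\to\cdots$ with weights $1/2$ for every carrier. We always seed $c_0$ with the clock and $c'_0$ with a carrier, so $c_t$ and $c'_t$ become active at step $t$. We say that a node *fires* when it adopts a carrier.

- An *OR node* has one or two incoming edges of carrier weight $1/2$.
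- An *AND node* has two such edges and carrier threshold $1$.
- A *race node with deadline $t$* has one such edge from its input, and an edge of clock weight $1/2$ from $c_{t+1}$. If its input fires by step $t$, it fires one step after its input. Otherwise it adopts the clock.

**Wiring.** There are $d$ *address nodes* $\gamma_1,\dots,\gamma_d$. Each row $k$ has $2^g$ *cells* $z_{k,j}$. They are the leaves of a complete binary tree of OR nodes, directed toward a root $\rho_k$.

Put $\Delta=R+g+3$ and $t_l=(l-1)\Delta$. For each row $k$ and each $l\in[L]$, add the following nodes.

| Node | Range | Type | Input |
|---|---|---|---|
| ramp $p_{k,l,r}$ | $1\le r\le R$ | OR | $c'_{t_l+r-1}$ |
| register $u_{k,l,r}$ | $0\le r<R$ | race, deadline $t_l+R-r+g+1$ | $\rho_k$ |
| relay $q_{k,l,r}$ | $1\le r<R$, only for $l<L$ | OR | $u_{k\oplus l,l,r}$ |
| comparator $e_{k,l,r}$ | $0\le r<R$ | AND | $u_{k,l,r}$ and $u_{k\oplus l,l,R-1-r}$ |

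The comparators feed a binary tree of OR nodes of depth at most $g'=\lceil\log_2(2^LLR)\rceil$. Its root is the input of the *output* $o$, a race node with deadline $L\Delta+g'$. Both paths have length $L\Delta+g'+1$.

Only the cells depend on the tables. For carrier $s$, in units of $10^{-Q}$, cell $z_{k,j}$ has

- threshold $R^L$;
- weight $\sum_{l=1}^L a_{k,l}R^{L-l}$ from $\gamma_i$, where the digits come from table $(s,i,j)$;
- weight $R^{L-l}$ from every ramp $p_{k,l,r}$ and every relay $q_{k,l,r}$.

**Lemma 1.** *Under Assumption 1, some graph in $\mathcal G(N,M,f)$ has a node $o$ with $\operatorname{VC}(\mathcal F_{o,1})=\Omega(SMQ^*)$.*

*Proof sketch.* Half of the rows reveal their first digit. By (1), this supplies what is needed to cancel the first digit of the other half. Half of the remaining rows then reveal their second digit, and so on. The seeds choose which half survives each stage, so every stored bit can be sent to $o$ by some initial status. ∎

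### 3.2 Entropy halving

In this design, a run reads a deep digit only if it already carries information about the earlier digits. The same constraint applies to every CLT model, and we express it through Shannon entropy $H$, measured in nats.

Fix initial statuses $x_1,\dots,x_m$ and a feedback vertex set $X$. Let $h$ be a random model with finite support, and let $J$ be uniform on $[m]$ and independent of $h$. Put $T=T(h,x_J)$ and $W=(T_v)_{v\in X}$.

**Lemma 2.** *There is a function $A$ of $h$ that takes at most $(NS)^{O(D)}$ values and satisfies*

$$H(T\mid A,J)\le\tfrac12H(W\mid J)+1.$$

*Proof sketch.* The message $A$ locates each $h_v$ in a region that decides the comparisons at $v$ for almost every independently drawn run. If the actual run leaves a node undecided, describing its record costs $O(\log(NS))$ nats. But the run has then hit a very unlikely event, so it shares at least that much information with $A$. The entropy that remains is therefore at most the entropy removed, up to a constant. ∎

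### 3.3 Generalization performance

About $\log_2(f+2)$ applications of Lemma 2 confine most runs to a polynomially long list of trajectories. One more message identifies the true member of each list. This bounds the capacity of any binary observation of a diffusion.

**Lemma 3.** *Let $G\in\mathcal G(N,M,f)$ and $S\ge1$. Let $x_1,\dots,x_m$ be initial statuses, not necessarily distinct, and let $\phi_1,\dots,\phi_m$ be binary functions of trajectories. Suppose that $(\phi_j(T(h,x_j)))_{j\in[m]}$ takes all $2^m$ values as $h$ ranges over the models of precision $Q$. Then*

$$m=O\big(S(N+M)\cdot\min\{Q,\ \log(NS)\log(f+2)\}\big).$$

**Remark 1.** For one cascade with real parameters, the VC dimension is also $O((N+M)(f+\log N))$; see Appendix B. With $M\ge N$ and $f=\lfloor\log_2N\rfloor$, one cascade therefore gives $O(M\log N)$, whereas two give $\Theta(M\log N\log\log N)$.

**Remark 2.** The argument of Wang and Tong [2022] uses a lemma, attributed to Narasimhan et al. [2015], saying that steps after the second cannot increase the VC dimension. In the form quoted there, the lemma is false. On a complete binary tree directed toward its root, the root's status after two steps depends on seven nodes. Its final status shatters all single-leaf seed sets, as one sees by giving each leaf edge weight $0$ or $1/2$.

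Lemma 3 proves the stated $\tilde O$ bounds without that lemma. Lemma 1 shows that for $S=2$ they must hide two logarithms.

Combining the lemmas gives our main result.

**Theorem 1.** *Under Assumption 1, the following hold for all $\epsilon,\delta$ below an absolute constant.*

1. *The maximum of $\operatorname{VC}(\mathcal F_{v,s})$ over $G\in\mathcal G(N,M,f)$, $v$ and $s$ is $\Theta(SMQ^*)$.*
2. *The maximum agnostic sample complexity over these graphs is*
$$\Theta\Big(\frac{SMQ^*+\log(1/\delta)}{\epsilon^2}\Big).$$
3. *For realizable data, $O\big((SMQ^*\log(1/\epsilon)+\log(1/\delta))/\epsilon\big)$ pairs suffice for the following. With probability at least $1-\delta$, every consistent $F\in\mathcal F$ predicts the entire final status correctly with probability at least $1-\epsilon$.*

In particular, for an unknown graph and $Q\ge2\log_{10}N$, the VC dimension is $\Theta(SN^2\min\{Q,\log^2N\})$.

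## 4 Further discussions

An acyclic network can read on the order of $\log N$ digits per parameter, and each doubling of the feedback vertex set is worth about as many again. This is a statement about capacity. It does not say that rounding a given model to $O(\log^2N)$ places preserves its influence function.

Several cases are not settled here. We have not determined the exact order for one cascade on general graphs. When $S$ is superpolynomial in $N$, we do not know whether the factor $\log(NS)$ in Lemma 3 can be replaced by $\log N$. Part 3 of Theorem 1 is only an upper bound, since the registers in our design reveal digits to a learner who observes all nodes without noise. Finally, our guarantees concern sample size, and we make no claim that the learners run in polynomial time.

# Supplementary Materials

## A Proofs

We use four standard facts.

**(F1)** Any $r$ affine functions on $\mathbb R^n$ have at most $\sum_{i\le n}2^i\binom ri\le(2r+1)^n$ sign vectors in $\{-,0,+\}^r$.

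**(F2)** For a family of sets of VC dimension at most $k$ and $\epsilon\le1/2$, a sample of size $O((k\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ meets every member of measure greater than $\epsilon$, with probability at least $1-\delta$ [Blumer et al., 1989].

**(F3)** For such a family and a sample of size $m$, the expected largest difference between empirical and true measure is $O(\sqrt{k/m})$ [Devroye and Lugosi, 2001].

**(F4)** For sufficiently small $\epsilon,\delta$, agnostically learning all binary functions on $k$ points requires $\Omega((k+\log(1/\delta))/\epsilon^2)$ examples, even for a randomized learner [Anthony and Bartlett, 1999, Chapter 5].

### A.1 Proof of Lemma 1

If $Q=\infty$, replace it by a sufficiently large integer. For each carrier, the incoming weight of a cell is at most $dR^L$ units from addresses, $2R^L$ from ramps and $R^L$ from relays. The design is therefore a valid model of precision $Q$ whenever

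$$(d+3)R^L\le10^Q.\tag{2}$$

**The shattered set.** A free bit is specified by a table $(s,i,j)$, a level $l^*$, a row $k^*$ with $k^*_{l^*}=0$, and a position $\beta\in[b]$ in the binary expansion of $a_{k^*,l^*}$. Define the *stage* of row $k$ by

$$\sigma(k)=\min\big(\{l:k_l\ne k^*_l\}\cup\{l^*\}\big).$$

Then $\sigma(k^*)=\sigma(k^*\oplus l^*)=l^*$, and

$$l<\sigma(k)\quad\Longrightarrow\quad\sigma(k\oplus l)=l.\tag{3}$$

The initial status for this bit seeds $c'_0$ and $\gamma_i$ with carrier $s$, and $c_0$ with the clock. It also *blocks* the following nodes by seeding them with the clock:

- the cells $z_{k,j'}$ with $j'\ne j$;
- the ramps $p_{k,l,r}$ with $l\ne\sigma(k)$;
- the relays $q_{k,l,r}$ with $l\ge\sigma(k)$;
- all comparators, except those $e_{k^*,l^*,r}$ for which bit $\beta$ of $r$ is $0$.

Blocked nodes influence nothing, since their outgoing clock weights are zero. No carrier other than $s$ appears, since all thresholds are positive. The initial status does not depend on the contents of the tables.

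*Claim.* If $\sigma(k)=l$, then register $u_{k,l,r}$ fires exactly when $a_{k,l}\ge r$, and in that case it fires by step $t_l+\Delta-1$.

We use induction on $l$. Let $l'<l$. By (3), the claim applies to row $k\oplus l'$ at level $l'$. Hence exactly $a_{k\oplus l',l'}=R-1-a_{k,l'}$ of the relays $q_{k,l',r}$ ever fire, and they do so by step $t_{l'}+\Delta\le t_l$. The other relays of row $k$ are blocked. Its only unblocked ramps are the $p_{k,l,r}$, which fire at steps $t_l+r$.

Put $\xi=\sum_{l'>l}a_{k,l'}R^{L-l'}$, so that $0\le\xi<R^{L-l}$. For $0\le r\le R$, the influence on $z_{k,j}$ after step $t_l+r$ is, in units of $10^{-Q}$,

$$\sum_{l'<l}(R-1)R^{L-l'}+(a_{k,l}+r)R^{L-l}+\xi=R^L+(a_{k,l}+r-R)R^{L-l}+\xi.$$

Before step $t_l$ the influence is no larger than at $r=0$. It first reaches $R^L$ at $r=R-a_{k,l}\in[R]$. The cell fires in the next step, so $\rho_k$ fires at step $t_l+R-a_{k,l}+g+1$. This meets the deadline of $u_{k,l,r}$ exactly when $a_{k,l}\ge r$. The register then fires by step $t_l+R+g+2=t_l+\Delta-1$, which proves the claim.

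By the claim and (1), an unblocked comparator $e_{k^*,l^*,r}$ fires exactly when $a_{k^*,l^*}\ge r$ and $R-1-a_{k^*,l^*}\ge R-1-r$, that is, when $a_{k^*,l^*}=r$. It then fires by step $L\Delta$. Consequently, $o$ adopts $s$ if the chosen bit is $0$, and adopts cascade $1$ if it is $1$. The free bits can be set independently, so

$$\operatorname{VC}(\mathcal F_{o,1})\ge\tfrac12(S-1)\,2^{L+g}d\cdot Lb.\tag{4}$$

**Choice of parameters.** Let $\ell=\lfloor\frac1{10}\log_2N\rfloor$, and set

$$L=\min\{\lfloor\log_2\max(f,2)\rfloor,\ \ell,\ Q\},\qquad b=\min\{\ell,\lfloor Q/L\rfloor\},\qquad d=\max\{LR,\lfloor M/(8N)\rfloor\}.$$

Let $g$ be the largest integer with $2^{L+g}d\le M/400$. We have $2^L,R\le N^{1/10}$ and $LR\le N^{1/5}$. For large $N$, it follows that $1\le g=O(\log N)$ and $M/(16N)\le d\le N/8$.

*Precision.* We have $LR\le2^{L-1+b}\le R^L\le2^Q$. If $d=LR$, then (2) follows from $(2^Q+3)2^Q\le10^Q$. Otherwise $d+3\le M/N\le10^{Q/2}$ and $R^L\le10^{Q/2}$, which again gives (2).

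*Cycles.* Every cycle passes through a relay and a root $\rho_k$. If $L=1$, there are no relays. If $L\ge2$, the roots form a feedback vertex set of size $2^L\le f$.

*Size.* There are at most $N/8$ addresses, at most $N/25$ cells, and at most $N/25$ internal nodes in the row trees. The remaining nodes number $O(2^LLR+Lg)=o(N)$. At most $2^{L+g}(d+2LR)\le3M/400$ edges enter cells. Addresses have no incoming edges, and every other node has at most two.

For large $N$, the design thus uses at most $N/2$ nodes and $M/2$ edges. Add $\lfloor N/2\rfloor$ *copies* of $o$, each with one edge from $o$ of weight $1/2$ for every cascade. Each copy ends with the status of $o$. After adding isolated nodes, we obtain a graph in $\mathcal G(N,M,f)$.

Finally, $2^{L+g}d>M/800$ and $Lb\ge\min\{L\ell,Q/2\}$. Either $L=Q$, or $L=\Omega(\log(f+2))$ because $f\le N$. In both cases $Lb=\Omega(Q^*)$, and (4) proves the lemma. ∎

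### A.2 Proof of Lemma 2

An affine function *cuts* a set if its sign in $\{-,0,+\}$ is not constant on that set. The next statement is a weak form of the cutting lemma [Chazelle, 1993; Fox et al., 2016]. We include a proof because the dependence on the dimension matters.

**Lemma 4.** *Let $\nu$ be a finitely supported distribution of affine functions on $\mathbb R^n$, and let $0<\eta\le1/2$. The cube $[0,1]^n$ has a partition into $(2n/\eta)^{O(n)}$ parts, each of which is cut with $\nu$-probability at most $\eta$.*

*Proof.* Associate with each relatively open simplex the set of functions that cut it. A function belongs to this set exactly when it is positive at one vertex and negative at another. By (F1), these sets have at most $(2r+1)^{n(n+1)}$ traces on any $r$ functions, so their VC dimension is $O(n^2\log(2n))$.

By (F2), there is a set of $(2n/\eta)^{O(1)}$ functions such that every simplex cut with probability greater than $\eta$ is cut by one of them. Add the $2n$ functions defining the cube, and let $r$ be the total number.

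The resulting hyperplanes subdivide the cube into polytopes. Take the relatively open simplices of the barycentric subdivision. They partition the cube, and none is cut by a chosen function. Each is therefore cut with probability at most $\eta$.

An $n$-dimensional simplex corresponds to a chain of faces $P_0\subset\dots\subset P_n$ with $\dim P_i=i$. For each $i\ge1$, specify a chosen function that vanishes on $P_{i-1}$ but not on all of $P_i$, together with its sign inside $P_i$. The functions determine the affine hulls of the faces, from the top down. The signs then determine the faces, from the bottom up. There are thus at most $(2r)^n$ chains, and at most $2^{n+1}(2r)^n$ simplices in total. ∎

**Tests.** For each $t\in[N]$, the statuses of the in-neighbors of $v$ after step $t-1$ define $S^2$ linear functions of $h_v$:

$$\zeta_v^s-\theta_v^s\quad(s\in[S]),\qquad\qquad\zeta_v^s-\zeta_v^{s'}\quad(s\ne s').$$

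We define them whether or not $v$ is already active. The resulting list of $B=NS^2$ functions forms the *tests* of $v$. The tests are determined by the initial status and the records of the in-neighbors. The record $T_v$ is determined by the initial status and the signs of the tests at $h_v$.

**The message.** Number the nodes $1,\dots,N$ so that $V\setminus X$ comes first, in topological order. For $1\le v\le N+1$, put

$$Z_v=(J,W,T_1,\dots,T_{v-1}).$$

Every in-neighbor of a node $v$ lies in $X$ or precedes $v$, so $Z_v$ determines the tests of $v$. Set

$$\kappa=\ln(NS+1),\qquad\kappa'=\kappa+\ln N,\qquad\lambda=\kappa+\kappa',\qquad\eta=e^{-\lambda}/N.$$

We define $A=(A_1,\dots,A_N)$ one coordinate at a time. For each value $\alpha$ of $A_{<v}$ with positive probability, let $\nu_\alpha$ be the law of a uniformly chosen test of $v$, when $Z_v$ is drawn conditionally on $A_{<v}=\alpha$. Apply Lemma 4 to $\nu_\alpha$ with accuracy $\eta/B$. On the event $A_{<v}=\alpha$, let $A_v$ be the part that contains $h_v$.

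The partitions depend only on the distribution and on earlier coordinates of $A$. Hence $A$ is a function of $h$ alone. It takes at most $\prod_v(2D_vB/\eta)^{O(D_v)}=(NS)^{O(D)}$ values.

Let $U_v$ be the event that some test of $v$ cuts $A_v$. Put $\pi_v=\Pr[U_v]$ and $\pi=\sum_v\pi_v$. We bound $H(T\mid A,J)$ in two ways.

**First bound.** For distributions $\mu,\mu'$ and an event $U$, Jensen's inequality gives

$$\operatorname{KL}(\mu\,\|\,\mu')\ge\lambda\mu(U)-\ln\mathbb E_{\mu'}e^{\lambda\mathbf 1_U}\ge\lambda\mu(U)-e^\lambda\mu'(U).$$

Condition on $A_{<v}=\alpha$. Let $\mu$ be the joint law of $(Z_v,A_v)$, and let $\mu'$ be the product of its marginals. By a union bound, each fixed part is cut by one of the $B$ tests with probability at most $\eta$. Thus $\mu'(U_v)\le\eta$. Averaging over $\alpha$ bounds the conditional mutual information:

$$I(Z_v;A_v\mid A_{<v})\ge\lambda\pi_v-1/N.$$

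The pair $(Z_v,A_v)$ determines whether $U_v$ occurs, and it determines $T_v$ when $U_v$ does not occur. Since $T_v$ has at most $e^\kappa$ values, $H(T_v\mid Z_v,A_{\le v})\le\kappa\pi_v$. The chain rule now gives

$$\begin{aligned}H(Z_{v+1}\mid A_{\le v})&=H(Z_v\mid A_{<v})-I(Z_v;A_v\mid A_{<v})+H(T_v\mid Z_v,A_{\le v})\\&\le H(Z_v\mid A_{<v})-\kappa'\pi_v+1/N.\end{aligned}$$

Sum over $v$. We have $Z_1=(J,W)$, and $Z_{N+1}$ carries the same information as $(J,T)$. Since $J$ is independent of $A$, subtracting $H(J)$ leaves

$$H(T\mid A,J)\le H(W\mid J)-\kappa'\pi+1.\tag{5}$$

**Second bound.** Let $Y=\{(v,T_v):U_v\text{ occurs}\}$. From $(A,J,Y)$ we can reconstruct $T$ in order of time. Nodes listed in $Y$ follow their records. For any other node $v$, the status already reconstructed determines the tests of the current step. Their signs are constant on $A_v$, and are therefore known. Hence $H(T\mid A,J)\le H(Y)$.

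The set $Y$ is a subset of a fixed set of size $N(NS+1)=e^{\kappa'}$, and $\mathbb E|Y|=\pi$. Compare its law with the distribution on subsets proportional to $e^{-\kappa'|Y|}$. Nonnegativity of relative entropy yields

$$H(T\mid A,J)\le H(Y)\le\kappa'\pi+e^{\kappa'}\ln(1+e^{-\kappa'})\le\kappa'\pi+1.\tag{6}$$

Adding (5) and (6) proves the lemma. ∎

### A.3 Proof of Lemma 3

For finite $Q$, there are at most $(10^Q+1)^D$ models, so $m=O(DQ)$. It remains to prove the bound that does not involve $Q$.

Choose one model for each vector $\omega\in\{0,1\}^m$. Let $\omega$ be uniform, and let $h$ be its model. With $|X|\le f$ and $\kappa=\ln(NS+1)$, we have $H(W\mid J)\le f\kappa$.

Apply Lemma 2 in $k=\lceil\log_2(f+2)\rceil$ rounds, each time to the conditional law of $h$ given the earlier messages. The combined message $A^*$ is a function of $h$ with at most $(NS)^{O(Dk)}$ values. Since $W$ is a function of $T$, the bounds compose to give

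$$H(T\mid A^*,J)\le2^{-k}f\kappa+2\le\kappa+2.$$

For each value of $(A^*,J)$, list the trajectories of conditional probability at least $e^{-8(\kappa+2)}$. Each list has $(NS)^{O(1)}$ members. Apply Markov's inequality to the negative logarithm of the conditional probability of $T$. It shows that $T$ is missing from its list with probability at most $1/8$.

Given $A^*$, form all tests arising from all members of the $m$ lists. Let $A'$ record their signs at the true parameters. By (F1), applied at each node, $A'$ has at most $(mNS)^{O(D)}$ values for each value of $A^*$.

These signs tell us whether a listed trajectory is the true one. Indeed, a listed trajectory is true exactly when the signs of its own tests reproduce its record at every node. Necessity is clear, and sufficiency follows by induction on the diffusion step.

We can therefore predict each $\omega_j$ from $(A^*,A')$, with an error probability whose average over $j$ is at most $1/8$. Fano's inequality and the concavity of the binary entropy function $H_{\mathrm b}$ give

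$$H(\omega\mid A^*,A')\le mH_{\mathrm b}(1/8)<0.4\,m.$$

Consequently,

$$m\ln2=H(\omega)\le O(Dk\log(NS))+O(D\log(mNS))+0.4\,m.$$

We may assume $m\ge D$. Since $D\le SN^2$, we obtain $m/D=O(k\log(NS)+\log(m/D))$. Hence $m=O(Dk\log(NS))$. ∎

### A.4 Proof of Theorem 1

Under Assumption 1, the bound in Lemma 3 is $O(SMQ^*)$. Together with Lemma 1, this proves part 1.

**Upper bounds.** By Lemma 3, the error sets $\{(x,y):F(x)\ne y\}$, for $F\in\mathcal F$, have VC dimension $O(SMQ^*)$. Part 3 follows from (F2).

For each node $v$, the same bound holds for the sets $\{(x,y):F(x)_v\ne y_v\}$. Apply (F3) and average over $v$. On $m$ examples, the expected largest difference between empirical and true error is then $O(\sqrt{SMQ^*/m})$. One example changes this difference by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta$ it exceeds its mean by at most $\sqrt{\ln(1/\delta)/(2m)}$. Empirical risk minimization therefore attains the upper bound in part 2.

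**Lower bound.** Take the graph and the shattered set from A.1. Given a binary example $(x,\chi)$ with $x$ in that set, construct a status $y$ as follows. Every copy of $o$ receives status $1$ if $\chi=1$, and the carrier seeded in $x$ if $\chi=0$. Every other node receives an independent uniform status.

All predictors have the same error on the other nodes. On the copies, some member of $\mathcal F$ realizes the Bayes-optimal binary classifier, because the set is shattered.

From a predictor $\hat F$, define $\hat\chi(x)=1$ if at least half of the copies are predicted to have status $1$, and $\hat\chi(x)=0$ otherwise. Where $\hat\chi$ differs from the Bayes classifier, $\hat F$ differs from the Bayes prediction on at least half of the copies. Each of those copies has conditional excess error at least $|2\Pr[\chi=1\mid x]-1|$, and no copy has negative excess error.

There are at least $N/3$ copies, so the excess error of $\hat\chi$ is at most six times that of $\hat F$. Fact (F4), with $k=\Omega(SMQ^*)$, completes the proof. ∎

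## B Remark 1

Let $S=1$, let $X$ be a feedback vertex set with $|X|\le f$, and suppose that $x_1,\dots,x_m$ are shattered. Call a set of nodes *closed* if it contains every node whose threshold it meets. Since weights are nonnegative, the final active set is the least closed set containing the seeds.

For $j\in[m]$ and $C\subseteq X$, start from $C$ together with the seeds of $x_j$. Scan $V\setminus X$ in topological order, adding each node whose threshold is met, and call the result $K_j(C)$. Let $\Gamma_j(C)$ consist of $C$ and the nodes of $X$ whose thresholds are met by $K_j(C)$.

Iterating $\Gamma_j$ from the empty set reaches a fixed point $C^*$. The set $K_j(C^*)$ is closed, and by induction it lies in every closed set containing the seeds. It is therefore the final active set. Thus the maps $(K_j,\Gamma_j)_{j\in[m]}$ determine all $m$ labels.

To count these maps, process $V\setminus X$ in topological order and then $X$. Each node is evaluated on at most $m2^f$ inputs, which are determined by the answers of earlier nodes. By (F1),

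$$2^m\le(2^{f+1}m+1)^{N+M}.$$

This gives $m=O((N+M)(f+\log N))$. ∎
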